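# Complementarity in Vector Quantile Regression: Two Outcomes versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector quantile regression writes an outcome vector as the gradient of a convex function of a latent rank $U$. The sign of the cross effect of $U_j$ on $Y_i$ is used to classify outcomes as complements or substitutes. We study when this sign reflects the dependence between the outcomes in the population.

For two outcomes with an arbitrary conditional law and independent ranks, cross effects are nonnegative under all increasing changes of scale if and only if the outcomes are affiliated (totally positive of order two). If, in addition, the laws have smooth positive densities on rectangles, the local log-odds ratio has a nonnegative integral over every connected region of complementarity.

For $d\ge3$ outcomes the link fails, whatever the absolutely continuous reference law: some affiliated law with a smooth positive density is not the image of the reference under any map that is both monotone and order preserving. Under the uniform reference we obtain three further results. Affiliation implies complementarity on all finite grids of a given shape exactly when there are two outcomes or three binary outcomes. A cross effect of an affiliated law can be negative with probability arbitrarily close to one when $d\ge3$. It can be negative on average when $d\ge5$.

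## 1. Introduction

Vector quantile regression (VQR), introduced by Carlier, Chernozhukov and Galichon [6], models several outcomes jointly. Its object is the conditional vector quantile function (CVQF) of $Y\in\mathbb R^d$ given covariates $Z$, which gives the representation
$$
Y=Q_{Y\mid Z}(U,Z),\qquad U\mid Z\sim F_U. \tag{1.1}
$$
The map $Q=Q_{Y\mid Z}(\cdot,z)$ is the gradient of a convex function. In particular it is monotone:
$$
(Q(u)-Q(u'))^\top(u-u')\ge0. \tag{1.2}
$$

What this representation adds to $d$ separate quantile regressions is the set of *cross effects* $\partial Q_i/\partial u_j$, $i\neq j$. In the study of Engel curves in [6], $U_j$ is a propensity to consume good $j$, and two goods are called local complements or substitutes according to the sign of their cross effect. That sign is meant to show whether the two expenditures tend to rise together.

This reading needs a justification. The value $Q(u)$ depends on the whole distribution of $Y$, and $Q$ is not equivariant when one outcome is measured in different units. The sign of a cross effect could therefore be produced by the transport problem rather than by dependence between the outcomes.

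The contribution of this paper is to show that the reading is justified for two outcomes and fails for three. For $d=2$ and independent ranks we prove, with no assumption on the law of $Y$, that
$$
\text{complementarity in all scales}\iff\text{affiliation}.
$$
Affiliation means that all odds ratios are at least one. When the sign of the dependence varies, a regional statement holds for smooth positive densities on rectangles:
$$
\int_{Q(\mathcal O)}\frac{\partial^2\log f_{Y\mid Z}}{\partial y_1\partial y_2}\,dy\ \ge\ 0
$$
for every connected component $\mathcal O$ of the set where the cross effect is positive.

One might expect affiliation to imply complementarity in every dimension, since it does so in the normal model. We show that it does not. Moreover, the failure cannot be repaired by changing the reference distribution or by giving up the gradient structure. For $d\geq3$, no notion of multivariate quantile with properties (1.1) and (1.2) is order preserving for all affiliated laws. For the uniform reference we also find exactly which shapes of contingency table escape the failure, and show that the wrong sign can occur at almost all ranks, or on average.

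### 1.1. Plan of the paper

Section 2 treats two outcomes and reviews related work. Section 3 treats three or more outcomes. Section 4 draws the consequences for VQR. All proofs are in the Appendix.

## 2. Cross Effects with Two Outcomes

### 2.1. Complementarity and Affiliation

We fix a covariate value $z$ and drop it from the notation until Section 4. Thus $Y$ has law $\nu=F_{Y\mid Z}(\cdot,z)$. We use the following conditions on the reference distribution.

- **(N)** *$F_U$ has a density on $\mathbb R^d$, and its support $\mathcal U$ is convex.*
- **(I)** *The components of $U$ are independent.*

Under (N), McCann's theorem [20] gives exactly one coupling of $F_U$ and $\nu$ with cyclically monotone support. It is the law of $(U,Q(U))$, where $Q=\nabla\varphi$ and $\varphi$ is convex.

Write $u\le u'$ for the coordinatewise order, and $u\ll u'$ if all coordinate inequalities are strict. Consider all pairs of points $(u,y)$, $(u',y')$ in the support of a coupling. The coupling is

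- *monotone* if $(u-u')^\top(y-y')\ge0$ for every such pair;
- *isotone* if $u\ll u'$ implies $y\le y'$ for every such pair.

We say that the outcomes are **complements** if the law of $(U,Q(U))$ is isotone. When $Q$ is continuously differentiable, this means that all cross effects are nonnegative. The definition also covers discrete and mixed outcomes.

A function $p\ge0$ is *log-supermodular* if $p(y\vee y')p(y\wedge y')\ge p(y)p(y')$. The vector $Y$ is **affiliated** if $(g_1(Y_1),\dots,g_d(Y_d))$ has a log-supermodular mass function for all nondecreasing $g_i$ with finitely many values. This holds whenever $Y$ has a log-supermodular density with respect to a product measure [18, 21]. For $d=2$, affiliation means that
$$
\nu(I\times J)\,\nu(I'\times J')\ \ge\ \nu(I\times J')\,\nu(I'\times J) \tag{2.1}
$$
for all intervals $I<I'$ and $J<J'$. A pair $(Y_1,Y_2)$ is *negatively affiliated* if $(-Y_1,Y_2)$ is affiliated.

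**Example 2.1 (Normal Vector Quantiles).** Let $U\sim N(0,I_d)$ and $Y\sim N(0,\Omega)$, so that $Q(u)=\Omega^{1/2}u$. Affiliation means that $\Omega^{-1}$ has nonpositive off-diagonal entries. Then $(\Omega^{-1}+tI_d)^{-1}$ has nonnegative entries for each $t\ge0$, and so does
$$
\Omega^{1/2}=\frac1\pi\int_0^\infty(\Omega^{-1}+tI_d)^{-1}\,t^{-1/2}\,dt .
$$
In this model affiliated outcomes are complements in every dimension. ∎

### 2.2. Complementarity in All Scales

**Theorem 2.1 (Affiliation as Scale-Free Complementarity).** *Let $d=2$, let $\nu$ be any probability law, and suppose (N) holds.*

*(i) If $U$ is negatively affiliated, in particular if (I) holds, and $Y$ is affiliated, then the outcomes are complements.*

*(ii) Under (I), the following are equivalent:*

- *(a) $Y$ is affiliated.*
- *(b) $g_1(Y_1)$ and $g_2(Y_2)$ are complements for all increasing homeomorphisms $g_1,g_2$ of $\mathbb R$.*
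- *(c) $Y_1$ and $Y_2$ are complements under every reference distribution satisfying (N) and (I).*

This is our first main result. Reversing the signs of $U_1$ and $Y_1$ gives the corresponding statement for substitutes and negative affiliation.

**Remark 2.1 (Random Utility).** Let $\psi$ be the convex conjugate of $\varphi$. Then $Y$ maximizes $U^\top y-\psi(y)$, so it is the choice of an agent with taste shocks $U$. Part (c) says that affiliation is exactly the condition under which observed choices reveal complementarity when the shocks are independent and their marginal laws are unknown. ∎

### 2.3. Cross Effects and Local Log-Odds Ratios

We now let the dependence change sign, and assume smoothness.

- **(S)** *The supports $\mathcal U$ and $\mathcal Y$ are compact boxes with sides parallel to the axes. The densities $f_U$ and $f_Y$ are positive and $C^\infty$ on them.*

For $d=2$, the local log-odds ratios of Holland and Wang [16] are
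$$
\lambda_Y=\partial_{12}\log f_Y,\qquad \lambda_U=\partial_{12}\log f_U .
$$
Under (I), $\lambda_U=0$. The vector rank function is $Q^{-1}=\nabla\psi$. With subscripts on $\psi$ denoting derivatives, put
$$
r=\det D^2\psi=\frac{f_Y}{f_U\circ\nabla\psi},\qquad w=-\psi_{12}.
$$
The cross effect at $u$ equals $w/r$ evaluated at $y=Q(u)$, so it has the sign of $w$. Define
$$
a=\frac1{r+w^2}\begin{pmatrix}\psi_{22}&w\\ w&\psi_{11}\end{pmatrix},\qquad
b=(\nabla\log f_U)\circ\nabla\psi-\frac{w}{2(r+w^2)}\begin{pmatrix}\partial_2\log r\\ \partial_1\log r\end{pmatrix}.
$$

**Theorem 2.2 (What a Cross Effect Measures).** *Let $d=2$ and suppose (S) holds.*

*(i) The coefficients $a$ and $b$ are bounded, $a$ is uniformly positive definite, and*
$$
-\operatorname{div}(a\nabla w+bw)=\lambda_Y-r\,(\lambda_U\circ\nabla\psi)\ \text{ in }\operatorname{int}\mathcal Y,\qquad w=0\ \text{ on }\partial\mathcal Y. \tag{2.2}
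$$

*(ii) Let $u\in\operatorname{int}\mathcal U$, and let $K(u,\cdot)$ be the Green function of (2.2) at $Q(u)$, divided by $r(Q(u))$. Then $K(u,\cdot)$ is square integrable and positive almost everywhere, and*
$$
\frac{\partial Q_2}{\partial u_1}(u)=\int_{\mathcal Y}K(u,y)\lambda_Y(y)\,dy-\int_{\mathcal U}K(u,Q(v))\lambda_U(v)\,dv .
$$

*(iii) For every connected component $\mathcal O$ of $\{u\in\operatorname{int}\mathcal U:\partial Q_2/\partial u_1>0\}$,*
$$
\int_{Q(\mathcal O)}\lambda_Y(y)\,dy\ \ge\ \int_{\mathcal O}\lambda_U(u)\,du. \tag{2.3}
$$
*Under (I), moreover, $\lambda_Y>0$ at some point of $Q(\mathcal O)$. The reverse inequalities hold for components of the set where the cross effect is negative.*

The weights in (ii) depend on both distributions. Inequality (2.3) involves no weights. Under (I), it shows that a region of complementarity cannot be created solely by dependence located elsewhere, even though optimal transport is not a local operation.

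**Remark 2.2 (Sharpness).** Let $F_U$ be uniform on the unit square, and take $\psi(y)=\|y\|^2/2-\varepsilon k(y_1)k(y_2)$ on that square, with $k'(t)=t^2(1-t)^2$ and $\varepsilon>0$ small. Then $w>0$ inside, while $w$ and $\nabla w$ vanish on the boundary. Integrating (2.2) gives $\int\lambda_Y=0$, so equality can hold in (2.3). Since $\lambda_Y$ is positive somewhere, it is also negative somewhere. The regional statement therefore cannot be made pointwise. ∎

### 2.4. Overview of Related Results

The closest earlier work is by Caffarelli [5], who gave conditions of FKG type under which the Brenier map between two densities on a cube satisfies $Q(u)\ge u$. That result signs the displacement, whereas we sign the entries of the Jacobian. Lindenlaub [19] computed the cross effects of an optimal assignment between bivariate normal laws, where they depend on the difference between the two correlations. Theorems 2.1(i) and 2.2 are nonparametric counterparts of that calculation.

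The implication from supermodular payoffs to positively dependent choices is classical [3, 17, 24]. We study its converse. Arora [1] observed that pairwise correlation tests of complementarity can mislead with more than two choices, because of indirect effects. Section 3 shows that conditioning on all the other choices, as affiliation does, does not remove the problem.

The Rosenblatt map, used for quantile regression by Wei [25], is order preserving for every positive log-supermodular density. It does not satisfy (1.2) in general. Theorem 3.2 below shows that this tradeoff is unavoidable when $d\ge3$.

Our proofs borrow three devices. Carrying a shape constraint through entropic regularization was used for convexity bounds in [10, 11]. Separating the scales of the coordinates comes from [8]. Reflection across the faces of a box is used in [5]. Results on duality for VQR [7] address different questions and are not needed here.

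## 3. Cross Effects with Three or More Outcomes

### 3.1. Discrete Outcomes

A *grid of shape* $(n_1,\dots,n_d)$ is a product of finite subsets of $\mathbb R$ with $n_i\ge2$ elements. A law on a grid is *strictly affiliated* if all its masses are positive and every square formed by four neighbouring points has a positive log-odds ratio.

**Theorem 3.1 (Classification of Contingency Tables).**

*(i) Suppose (N) and (I) hold, and each $U_i$ has a log-concave density. If $d=2$, or if the grid has shape $(2,2,2)$, then affiliated outcomes on the grid are complements.*

*(ii) Let $F_U$ be uniform on $[0,1]^d$, $d\ge3$. For every shape other than $(2,2,2)$, some grid of that shape carries a strictly affiliated law whose outcomes are not complements.*

*(iii) Let $F_U$ be uniform on $[0,1]^d$, and let $Y$ be strictly affiliated on a grid. Then $n^dY_1,n^{d-1}Y_2,\dots,nY_d$ are complements for all large $n$.*

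By (ii) and (iii), a linear change of units can decide whether strictly affiliated outcomes are classified as complements. By Theorem 2.1, this cannot happen with two outcomes.

**Remark 3.1 (The Mechanism).** Suppose $Y_3$ has three levels. Let $U_1$ mainly move agents from the low level to the middle, and let $U_2$ mainly move them from the middle to the top. The probability of the middle level then has the form $m+\alpha(u_1)-\beta(u_2)$, with $\alpha$ and $\beta$ increasing. This function is log-supermodular. Selection into the middle level thus makes $U_1$ and $U_2$ positively dependent, and this can conceal substitution between $Y_1$ and $Y_2$. ∎

### 3.2. Other References and Other Notions of Quantile

**Theorem 3.2 (Impossibility).** *Let $d\ge3$, and let $F_U$ be any law with a density on $\mathbb R^d$. There is an affiliated law $\nu$ with a positive $C^\infty$ density on $\mathbb R^d$ such that no coupling of $F_U$ and $\nu$ is both monotone and isotone. In particular, no map $q$ with $q(U)\sim\nu$ is order preserving and satisfies (1.2). The same holds for every law in a weak neighbourhood of $\nu$.*

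This is our second main result. The map $q$ need not be a gradient, and it need not depend on $\nu$ in any regular way.

### 3.3. The Extent of the Sign Reversal

**Theorem 3.3 (Typical and Average Cross Effects).** *Let $F_U$ be uniform on $[0,1]^d$.*

*(i) Let $d\ge3$ and $\alpha\in(0,1)$. There is an affiliated law, with one three-valued outcome and the others continuous, such that $\partial Q_2/\partial u_1<0$ on an open set of ranks of probability at least $1-\alpha$.*

*(ii) Let $d\ge5$. There is an affiliated law satisfying (S) such that*
$$
\mathrm E\,\frac{\partial Q_2}{\partial u_1}(U)<0 .
$$

These are statements about signs, and the effects in our examples are small in magnitude. We do not know whether (ii) holds for $d=3$ or $d=4$.

## 4. Implications for Vector Quantile Regression

In the correctly specified linear model of [6], $Q_{Y\mid X}(u,x)=\nabla_u\{B(u)^\top x\}$, and the cross effects are $\partial_{ij}B(u)^\top x$. The results above apply at each $x$. The failures in Section 3 occur with an intercept as the only regressor, so they are not caused by misspecified covariate effects.

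With many outcomes, the interpretation can be restored by moving all but two of them into the covariates.

**Corollary 4.1 (Pairwise Vector Quantiles).** *Suppose that, given $Z=z$, $Y\in\mathbb R^d$ has a positive continuous density on an open box that carries its law. Fix a bivariate reference satisfying (N) and (I). Then $Y$ is affiliated given $Z=z$ if and only if, for every pair $i\ne j$ and every value of the other outcomes, the conditional law of $(Y_i,Y_j)$ has property (b) of Theorem 2.1.*

For Engel's data, [6] reports negative cross effects between food and housing at median income. Suppose this sign holds on a connected region in the population. Under (S), Theorem 2.2 shows that the local log-odds ratio has a nonpositive integral over the maximal connected region of substitution that contains it. By Theorem 2.1, substitution holds at all ranks and in all scales exactly when the two expenditures are negatively affiliated. A joint fit of all nine expenditure categories would carry no such guarantee, because it could display substitution even if all nine were affiliated.

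## Appendix A. Proofs for Section 2

### A.1. Auxiliary Results

We use four standard facts.

- **(F1)** Log-supermodularity is preserved by products, and by integrating out variables against a product measure. A positive function on a box or grid is log-supermodular if it is so in each pair of variables [18].
- **(F2)** Maximizing a supermodular function over some of its variables, ranging in a finite grid, gives a supermodular function of the others [24].
- **(F3)** Bounded nondecreasing functions of independent real random variables have nonnegative covariance [15].
- **(F4)** Between bounded open convex sets carrying Hölder densities bounded away from $0$ and $\infty$, the Brenier potential is locally $C^{2,\alpha}$ for some $\alpha>0$ [4]. By Schauder estimates, it is $C^\infty$ near any point where the source density is smooth and whose image has a neighbourhood on which the target density is smooth.

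**Lemma A.1.**

*(i) Monotonicity, cyclical monotonicity and isotonicity pass to weak limits of couplings. Hence, under (N), the outcomes are complements whenever $F_U$ and $\nu$ are the limits of the marginals of cyclically monotone, isotone couplings.*

*(ii) If $\varphi:\mathbb R^d\to\mathbb R$ is convex and supermodular, every coupling carried by the graph of $\partial\varphi$ is isotone.*

*(iii) If $(U,Y)$ has an isotone law and $U$ has a density, then $Y=q(U)$ almost surely for some nondecreasing $q$.*

*(iv) Let $T$ be a real random variable and $E$ an event, with $T\le c$ on $E$ and $T\ge c$ off $E$. If $\mathrm P(E)=\mathrm P(T<t)$, then $E=\{T<t\}$ almost surely.*

*Proof.* (i) Every point of the limiting support is a limit of points of the approximating supports, and the defining conditions pass to such limits. The second claim follows from tightness and the uniqueness in McCann's theorem.

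(ii) Let $y\in\partial\varphi(u)$, $y'\in\partial\varphi(u')$, $u\ll u'$ and $h=u_i'-u_i$. Then
$$
hy_i\le\varphi(u+he_i)-\varphi(u)\le\varphi(u')-\varphi(u'-he_i)\le hy_i' .
$$

(iii) Let $q_i(u)$ be the supremum of $y_i'$ over support points $(u',y')$ with $u'\ll u$. This function is nondecreasing and lower semicontinuous. Every support point satisfies $q(u)\le y\le q(u+t\mathbf 1)$ for all $t>0$. On each line parallel to $\mathbf 1=(1,\dots,1)$, the map $q$ has at most countably many jumps. Fubini's theorem gives the claim.

(iv) One of the two events contains the other, and their probabilities are equal. ∎

Call a function *reflective* if it extends to a $C^\infty$ function that is even and $2$-periodic in each variable.

**Lemma A.2.** *Under (S), in any dimension, $\psi\in C^2(\mathcal Y)\cap W^{3,2}(\operatorname{int}\mathcal Y)$, and $\psi$ is $C^\infty$ in the interior. Its Hessian is positive definite on $\mathcal Y$. For $j\neq i$, $\psi_{ij}=0$ on the faces normal to $e_i$. If $\mathcal U=\mathcal Y=[0,1]^d$, $f_U=1$ and $f_Y$ is reflective, then $\psi(y)-\|y\|^2/2$ is reflective.*

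*Proof.* Translate corresponding corners of $\mathcal U$ and $\mathcal Y$ to the origin, and reflect both laws in all coordinate hyperplanes. This gives positive Lipschitz densities on two larger boxes. Let $\tilde\psi$ be the Brenier potential between them. By (F4), it is locally $C^{2,\alpha}$, and the Monge–Ampère equation makes its Hessian positive definite.

By uniqueness, $\tilde\psi$ is even in each variable. Thus $\tilde\psi_i$ has the sign of $y_i$, and $\nabla\tilde\psi$ restricts to the Brenier map between the original laws. Evenness also gives $\tilde\psi_{ij}=0$ on $\{y_i=0\}$.

The function $\log\det D^2\tilde\psi$ is locally Lipschitz. The first difference quotients of $\tilde\psi$ therefore solve locally uniformly elliptic equations with equicontinuous coefficients and bounded right-hand sides. The interior $W^{2,2}$ estimate [14, Theorem 9.11] gives $\tilde\psi\in W^{3,2}_{\mathrm{loc}}$.

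Repeating the argument at every corner covers $\mathcal Y$. In the reflective case the reflected densities are smooth, so each $\tilde\psi$ is smooth. Its symmetries then give the last claim. ∎

### A.2. Proof of Theorem 2.1

We first prove (i). Round each coordinate by nondecreasing finite-valued maps that converge to the identity. By Lemma A.1(i), it suffices to find a cyclically monotone, isotone coupling between two mass functions $\mu$ and $\nu$ on finite grids. Viewed as matrices, $\mu$ has all $2\times2$ minors nonpositive and $\nu$ has all of them nonnegative. We call nonnegative matrices with these properties *of negative type* and *of positive type*.

Fix $\varepsilon>0$, and define
$$
(\mathcal KM)(u)=\sum_ye^{u^\top y/\varepsilon}M(y).
$$
On any finite grid of values of $u$, we have $\mathcal KM=K_1MK_2^\top$, where the matrices $K_i=(e^{u_iy_i/\varepsilon})$ are of positive type. By the Cauchy–Binet formula, $\mathcal K$ preserves both types. The same is true with the roles of $u$ and $y$ exchanged. Entrywise products preserve each type, and entrywise reciprocals of positive matrices exchange the types.

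Start from $\beta=1$ and iterate
$$
\alpha=1/\mathcal K(\beta\nu),\qquad \beta=1/\mathcal K(\alpha\mu).
$$
By induction, every $\alpha$ is of negative type and every $\beta$ is of positive type. This is Sinkhorn's iteration for a positive matrix, so it converges up to normalization [12, 23]. We obtain $\beta$ of positive type such that
$$
\pi_\varepsilon(u,y)=\mu(u)\,e^{\{u^\top y-\varphi_\varepsilon(u)\}/\varepsilon}\,\beta(y)\nu(y),\qquad \varphi_\varepsilon=\varepsilon\log\mathcal K(\beta\nu),
$$
is a coupling of $\mu$ and $\nu$.

The functions $\varphi_\varepsilon$ are convex, supermodular and uniformly Lipschitz on $\mathbb R^2$. For every $v\in\mathbb R^2$ we have $\beta(y)\nu(y)\le e^{\{\varphi_\varepsilon(v)-v^\top y\}/\varepsilon}$, and hence
$$
\varepsilon\log\pi_\varepsilon(u,y)\le\varphi_\varepsilon(v)-\varphi_\varepsilon(u)-(v-u)^\top y .
$$
Along a sequence $\varepsilon\to0$, $\pi_\varepsilon\to\pi$ and $\varphi_\varepsilon-\varphi_\varepsilon(0)\to\varphi$ locally uniformly. The last display shows that $y\in\partial\varphi(u)$ whenever $\pi(u,y)>0$. So $\pi$ is cyclically monotone, and it is isotone by Lemma A.1(ii). This proves (i).

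We next prove (ii). Part (i) shows that (a) implies (b) and (c). For the converses, fix bounded open intervals $I_0,J_0$ whose endpoints are not atoms of the respective marginals, with $\nu(I_0\times J_0)>0$. We construct an isotone coupling $(V,Y)$, where $V$ has a density and independent components, such that
$$
\{Y\in I_0\times J_0\}=\{V\in L_1\times L_2\}\quad\text{a.s.} \tag{A.1}
$$
for some intervals $L_1,L_2$. For an interval $L$, let $\rho_L(t)$ be $t$ minus its projection onto the closure of $L$.

Assume (b). Take $g_1(t)=t+n^2\rho_{I_0}(t)$ and $g_2(t)=t+n\rho_{J_0}(t)$. The vector quantile of $(g_1(Y_1),g_2(Y_2))$ induces an isotone coupling of $F_U$ and $\nu$. Let $(V,Y)$ follow a weak limit of these couplings along a subsequence. Dividing (1.2) by $n^2$ shows that, on the limiting support,
$$
(v_1-v_1')\{\rho_{I_0}(y_1)-\rho_{I_0}(y_1')\}\ge0 .
$$
If $y_1,y_1'\in I_0$, dividing by $n$ instead gives
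$$
(v_2-v_2')\{\rho_{J_0}(y_2)-\rho_{J_0}(y_2')\}\ge0 .
$$
Since $V$ has a density, the first inequality yields $\{Y_1\in I_0\}=\{V_1\in L_1\}$ for an interval $L_1$. The second then yields (A.1).

Assume (c). Let $V$ be uniform on the unit square. Obtain the endpoints of $L_1$ by applying the distribution function of $Y_1$ to the endpoints of $I_0$. Obtain those of $L_2$ by applying the distribution function of $Y_2$ given $Y_1\in I_0$ to the endpoints of $J_0$. The vector
$$
\big(V_1+n^2\rho_{L_1}(V_1),\ V_2+n\rho_{L_2}(V_2)\big)
$$
satisfies (N) and (I). Using it as the reference and passing to a limit gives an isotone coupling $(V,Y)$. On its support,
$$
\{\rho_{L_1}(v_1)-\rho_{L_1}(v_1')\}(y_1-y_1')\ge0,
$$
and the analogous inequality holds in the second coordinate when $v_1,v_1'\in\operatorname{int}L_1$. Lemma A.1(iv), applied at each endpoint, gives (A.1).

In both cases $Y$ is a nondecreasing function of $V$, by Lemma A.1(iii). The components of $V$ remain independent given the event (A.1). Fact (F3) therefore gives (2.1) whenever $I,I'$ partition $I_0$ and $J,J'$ partition $J_0$. Approximating the outer endpoints extends (2.1) to all pairs of adjacent intervals.

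It remains to allow gaps. Suppose an interval $I''$ separates $I$ from $I'$, and put $x(I)=(\nu(I\times J),\nu(I\times J'))$. Inequality (2.1) says that $\det(x(I),x(I'))\geq0$. If $x(I'')\ne0$, this follows from the two adjacent inequalities by comparing slopes. If $x(I'')=0$, merge $I''$ with $I$. The same argument handles a gap between $J$ and $J'$. ∎

### A.3. Proof of Theorem 2.2

Lemma A.2 shows that $r$ is positive and $C^1$ on $\mathcal Y$, and that $w\in H^1_0$ is continuous and vanishes on the boundary. The bounds on $a$ and $b$ follow, since $\det a=r/(r+w^2)^2$.

In the interior, $\psi_{11}\psi_{22}=r+w^2$. Also $\partial_2\log\psi_{11}=-\partial_1w/\psi_{11}$ and $\partial_1\log\psi_{22}=-\partial_2w/\psi_{22}$. With $h=\log(1+w^2/r)$, we obtain
$$
\partial_{12}\log r=-\partial_1\Big(\frac{\partial_1w}{\psi_{11}}+\frac{\partial_2h}2\Big)-\partial_2\Big(\frac{\partial_2w}{\psi_{22}}+\frac{\partial_1h}2\Big),\qquad
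\partial_ih=\frac{2w\,\partial_iw-w^2\,\partial_i\log r}{r+w^2}.
$$
For $G=\log f_U$, the chain rule gives
$$
\partial_{12}(G\circ\nabla\psi)=r\,(\lambda_U\circ\nabla\psi)-\operatorname{div}\big(w\,(\nabla G)\circ\nabla\psi\big).
$$
Since $\log r=\log f_Y-G\circ\nabla\psi$, these identities combine to give (2.2).

To prove (ii), let $Lv=-\operatorname{div}(a\nabla v+bv)$. Its adjoint $L^*v=-\operatorname{div}(a\nabla v)+b^\top\nabla v$ has no term of order zero. On any bounded domain, $L^*$ is therefore an isomorphism from $H^1_0$ to $H^{-1}$ whose inverse preserves nonnegativity [14, Theorems 8.1 and 8.3]. By duality, the same holds for $L$.

For interior $y$, the functional $k\mapsto(L^{-1}k)(y)$ is bounded on $L^2$ [14, Theorem 8.24]. It is thus given by a nonnegative square integrable kernel, the Green function. If $k\ge0$ is not zero, then $(L^{-1}k)(y)>0$ by the weak Harnack inequality [14, Theorem 8.18]. So the kernel is positive almost everywhere. Applying it to (2.2) and substituting $v=\nabla\psi(y)$ in the second term gives (ii).

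To prove (iii), let $\lambda$ be the right-hand side of (2.2). The set $D=Q(\mathcal O)$ is a component of $\{w>0\}$, so $w\in H^1_0(D)$. Testing (2.2) with $\min(w/t,1)\mathbf 1_D$ gives
$$
\int_D\lambda\min(w/t,1)=\frac1t\int_{D\cap\{w<t\}}\big(\nabla w^\top a\nabla w+w\,b^\top\nabla w\big)\ \ge\ -\int_{D\cap\{w<t\}}\|b\|\,\|\nabla w\| .
$$
Letting $t\downarrow0$ yields $\int_D\lambda\ge0$, which is (2.3).

If $\lambda\le0$ throughout $D$, it follows that $\lambda=0$ there. Uniqueness for $L$ on $D$ then gives $w=0$, a contradiction. Components of $\{w<0\}$ are treated by applying the same argument to $-w$. ∎

## Appendix B. Proofs for Sections 3 and 4

For a finite grid and a vector $\theta$ indexed by its points, let $m_y(\theta)$ be the probability that $y$ maximizes $U^\top y+\theta_y$. The maximizer is the gradient of a convex function of $U$, so it is the vector quantile of the law $m(\theta)$. Conversely, under (N), the vector quantile of a positive law on the grid has this form, with $\theta$ unique up to an additive constant. If $\theta$ is supermodular, the outcomes are complements by (F2) and Lemma A.1(ii).

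Every affiliated law $p$ on a grid is the limit, as $\tau\downarrow0$, of the laws on that grid given by
$$
p_\tau(y)\ \propto\ \exp\Big(\tau\sum_{i<j}y_iy_j\Big)\sum_xp(x)\,e^{-\|y-x\|^2/\tau}. \tag{B.1}
$$
These are strictly affiliated by (F1).

### B.1. Proof of Theorem 3.1

**Part (i).** The case $d=2$ is contained in Theorem 2.1. For shape $(2,2,2)$, translating and rescaling each $Y_i$, and rescaling $U_i$ inversely, reduces the grid to $\{0,1\}^3$. By Lemma A.1(i), Gaussian convolution and (B.1), we may assume that the densities $f_i$ of the $U_i$ are smooth, positive and log-concave, and that $Y$ is strictly affiliated.

The map $\theta\mapsto m(\theta)$, taken modulo constants, is then a continuous bijection onto the open simplex. By invariance of domain it is a homeomorphism. The set $\mathcal P$ of strictly affiliated laws is connected, because it is defined by linear inequalities in $\log p$. Let $\mathcal P_0\subset\mathcal P$ be the open subset where $\theta$ has a positive mixed difference on all six faces. We show that $\mathcal P_0$ is nonempty and closed in $\mathcal P$.

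Take $\theta_y=\tau\sum_{i<j}y_iy_j$ with $\tau>0$ small. Outside an event of probability $O(\tau^2)$, at most one $U_i$ lies in $[-2\tau,0]$. Put $P_i(1)=\mathrm P(U_i>0)=1-P_i(0)$. Then
$$
\log m_y(\theta)=\sum_i\log P_i(y_i)+\tau\sum_i\frac{(2y_i-1)f_i(0)}{P_i(y_i)}\sum_{j\ne i}y_j+o(\tau).
$$
All log-odds ratios are positive for small $\tau$, so $\mathcal P_0$ is nonempty.

For closedness, it suffices to prove the following claim: *if $\theta$ is supermodular and has zero mixed difference on a face, then $m(\theta)$ has a nonpositive log-odds ratio on that face.* By permuting coordinates and using the symmetry $(u,y)\mapsto(-u,\mathbf 1-y)$, we may take the face $\{y_3=0\}$. Put
$$
\varphi_k(u_1,u_2)=\max_{i,j}\{iu_1+ju_2+\theta_{ijk}\},\qquad T=\varphi_0-\varphi_1 .
$$
By (F2), $\varphi_k(u_1,u_2)$ is supermodular in $(u_1,u_2,k)$, so $T$ is nonincreasing. Since $\varphi_0$ is additively separable, $T$ is also submodular.

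We have $\mathrm P(Y_3=0\mid U_1,U_2)=F_3(T(U_1,U_2))$, where $F_3$ is the distribution function of $U_3$. The function $\log F_3$ is concave and increasing. Its composition with a nonincreasing submodular function is submodular. Thus $F_3\circ T$ has nonpositive $2\times2$ minors.

On $\{Y_3=0\}$, separability of $\varphi_0$ gives $Y_i=\mathbf 1\{U_i>t_i\}$ for constants $t_1,t_2$. The four masses on the face are therefore the integrals of $(F_3\circ T)f_1f_2$ over four quadrants, and their determinant is nonpositive. This proves the claim. Hence $\mathcal P_0=\mathcal P$.

**Part (ii).** We add two binary outcomes to a smaller grid $\mathcal X$, which has its own uniform rank vector $V$ and choice probabilities $m_x(\theta)$.

**Lemma B.1.** *Suppose all $m_x$ are smooth near $\theta^0$ and $m(\theta^0)$ is strictly affiliated. Suppose also that*
$$
D^2\log m_{x^*}(\theta^0)[A,B]>0 \tag{B.2}
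$$
*for some $x^*\in\mathcal X$ and some nondecreasing functions $A,B$ on $\mathcal X$. Then, for small $\varepsilon>0$, the grid $\{0,\varepsilon\}^2\times\mathcal X$ carries a strictly affiliated law whose outcomes are not complements.*

*Proof.* By continuity we may take $A$ and $B$ strictly increasing. Adding constants, we may assume $A_{x^*}=B_{x^*}=0$. For small $\eta>0$, put $a_x=\frac12-\eta A_x$ and $b_x=\frac12-\eta B_x$. Let $Y=(\varepsilon i,\varepsilon j,x)$ maximize
$$
V^\top x+\theta^0_x+\varepsilon\{i(U_1-a_x)+j(U_2-b_x)+\gamma_x\,ij\},\qquad i,j\in\{0,1\},\ x\in\mathcal X .
$$
This rule is the vector quantile of its own law $p$. Let $h_x(u_1,u_2)$ be the maximum over $(i,j)$ of the expression in braces, and let $C_{ij}(x)$ be the set where $(i,j)$ attains it. Then
$$
p(i,j,x)=\int_{C_{ij}(x)}m_x\big(\theta^0+\varepsilon h(u_1,u_2)\big)\,du_1du_2 .
$$
Write $\ell_x$ for the log-odds ratio of the table $p(\cdot,\cdot,x)$.

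First take $\gamma=0$. The sets $C_{ij}(x)$ are rectangles, and $h=h^1(u_1)+h^2(u_2)$, where $h^1_x=(u_1-a_x)_+$ and $h^2_x=(u_2-b_x)_+$. Put $L=\log m_x$, with derivatives taken at $\theta^0$. With moments computed under the uniform law on $C_{ij}(x)$,
$$
\log\frac{p(i,j,x)}{|C_{ij}(x)|}=L(\theta^0)+\varepsilon\,\mathrm E\,DL[h]+\frac{\varepsilon^2}2\big(\mathrm E\,D^2L[h,h]+\operatorname{Var}DL[h]\big)+O(\varepsilon^3).
$$
By independence, the only displayed contribution that is not additive in $i$ and $j$ is $\varepsilon^2D^2L[\mathrm Eh^1,\mathrm Eh^2]$. Hence $\ell_x=O(\varepsilon^2)$ for all $x$.

Direct integration gives
$$
\mathrm E[h^1_x\mid U_1>\tfrac12]-\mathrm E[h^1_x\mid U_1<\tfrac12]=\tfrac14+\eta A_x+O(\eta^2),
$$
and similarly for $h^2$. Adding a constant to $\theta$ does not change $m$. Therefore
$$
\ell_{x^*}=\kappa\,\varepsilon^2+O(\varepsilon^3),\qquad \kappa=\eta^2D^2\log m_{x^*}(\theta^0)[A,B]+O(\eta^3).
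$$
By (B.2), $\kappa>0$ for small $\eta$.

Now set $\gamma_{x^*}=-\varepsilon^3$, and $\gamma_x=\varepsilon^{3/2}$ for $x\ne x^*$. The integrands change by $O(\varepsilon^{5/2})$, and the sets $C_{ij}(x^*)$ change by an area $O(\varepsilon^3)$. So $\ell_{x^*}$ remains positive. For $x\ne x^*$, the set $C_{11}(x)$ gains an area of order $\varepsilon^{3/2}$, the sets $C_{10}(x)$ and $C_{01}(x)$ shrink, and $C_{00}(x)$ loses an area $\varepsilon^3/2$. So $\ell_x>0$ as well.

The remaining log-odds ratios converge, as $\varepsilon\to0$, to those of
$$
m_x(\theta^0)\,a_x^{1-i}(1-a_x)^i\,b_x^{1-j}(1-b_x)^j .
$$
Those involving $i$ or $j$ and a coordinate of $x$ are positive because $a_x$ and $b_x$ are strictly decreasing. Those within $\mathcal X$ are positive for small $\eta$. Fixing $\eta$ and then taking $\varepsilon$ small makes $p$ strictly affiliated.

Finally, since $\gamma_{x^*}<0$, the sets $C_{01}(x^*)$ and $C_{10}(x^*)$ share a segment of the line $u_1=u_2$. Take $v$ in the interior of the set where $x^*$ is chosen under $\theta^0$. For small $\varepsilon$, $x^*$ is still chosen near $v$. Crossing the segment in the direction $(2,1,\dots,1)$ raises every rank and lowers $Y_2$ from $\varepsilon$ to $0$. ∎

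We apply the lemma to two grids.

For $\mathcal X=\{0,1,2\}$, take $\theta^0=(0,-\frac13,-1)$. Near $\theta^0$ all $m_x$ are affine, and $m_1=2\theta_1-\theta_0-\theta_2$. With $x^*=1$,
$$
A=(0,2,3),\qquad B=(0,1,3), \tag{B.3}
$$
we have $Dm_1[A]=1$ and $Dm_1[B]=-1$. The left side of (B.2) equals $9$.

For $\mathcal X=\{0,1\}^2$, put $t_1=\theta_{00}-\theta_{10}$, $t_2=\theta_{00}-\theta_{01}$ and $\delta=\theta_{11}+\theta_{00}-\theta_{10}-\theta_{01}$. Near $t_1=t_2=\frac12$ and $\delta=\frac1{10}$,
$$
m_{00}=t_1t_2-\delta^2/2,\qquad m_{10}=(1-t_1)(t_2-\delta),\qquad m_{01}=(1-t_2)(t_1-\delta).
$$
At that point the four masses are $0.245$, $0.2$, $0.2$ and $0.355$, so the law is strictly affiliated. Take $x^*=00$, $A=\mathbf 1_{\{11\}}$ and $B=-\mathbf 1_{\{00\}}$. Then $D^2m_{00}[A,B]=1$, $Dm_{00}[A]=-0.1$ and $Dm_{00}[B]=-0.9$. Condition (B.2) reads $0.245>0.09$.

This settles the shapes $(2,2,3)$ and $(2,2,2,2)$. Every other shape in (ii) contains one of these, after permuting coordinates and holding any extra ones constant. On the larger grid, replace the law by (B.1). By Lemma A.1(i), the outcomes are still not complements when $\tau$ is small.

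**Part (iii).** The vector quantile of the rescaled outcomes selects the grid point that maximizes $\sum_jn^{d+1-j}u_jy_j+\theta^n_y$, for some $\theta^n$. Consider any weak limit of the resulting laws of $(U,Y)$. Dividing (1.2) by $n^{d+1-j}$ shows that $(u_j-u_j')(y_j-y_j')\ge0$ on its support whenever $y$ and $y'$ agree in their first $j-1$ coordinates. By induction on $j$ and Lemma A.1(iv), the limit is the Rosenblatt coupling. It assigns to $y$ a box whose $j$th side has upper endpoint
$$
F_j(y)=\mathrm P(Y_j\le y_j\mid Y_1=y_1,\dots,Y_{j-1}=y_{j-1}).
$$

Let $y'$ be the upper neighbour of $y$ in direction $j$. The number
$$
\frac{\theta^n_y-\theta^n_{y'}}{n^{d+1-j}(y_j'-y_j)}
$$
is at least $u_j$ where $y$ is chosen, and at most $u_j$ where $y'$ is chosen. It therefore converges to $F_j(y)$.

Let $i<j$, and let $p$ be the mass function of $Y$. For small $\tau>0$, the function $p(y)e^{-\tau y_iy_j}$ is log-supermodular. By (F1), the law of $(Y_1,\dots,Y_j)$ has positive log-odds ratios in the pair $(i,j)$. So $F_j(y)$ is strictly decreasing in $y_i$ whenever $y_j$ is not the top level. Hence $\theta^n$ is supermodular for large $n$. ∎

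### B.2. Proof of Theorem 3.2

We use the theorem of Saks and Yu [22], in the following form (see also [2]): *a map with finitely many values that satisfies (1.2) on a convex set is cyclically monotone.*

Call a coupling *good* if it is monotone and isotone. Let $p$ be a law on $\mathbb R^d$ given by Theorem 3.1(ii).

*Step 1: the uniform law and $p$ have no good coupling.* The support of such a coupling would project onto the whole cube. By monotonicity, the sets of ranks paired with two different outcomes are separated by a hyperplane, so they overlap in a null set. Any selection from the support thus induces the coupling. By the theorem of Saks and Yu, the selection is cyclically monotone, so it is the vector quantile of $p$. This contradicts the choice of $p$.

*Step 2: some finitely supported affiliated law has no good coupling with $F_U$.* Suppose the contrary. Fix a cube $C=\prod_iC_i$ with $F_U(C)>0$. Let $E_i^+$ be the set where $u_j\in C_j$ for all $j<i$ and $u_i$ lies above $C_i$. Define $E_i^-$ in the same way, with $u_i$ below $C_i$. Let $y^-$ and $y^+$ be the least and greatest points of the grid of $p$, and put
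$$
y^{i,\pm}=y^\pm\pm\sum_{j\ge i}n^{d+1-j}e_j,\qquad
\nu_n=F_U(C)\,p+\sum_{i,\pm}F_U(E_i^\pm)\,\delta_{y^{i,\pm}} .
$$
Each added atom is comparable with every other atom. Hence $\nu_n$ is affiliated, and by assumption it has a good coupling with $F_U$.

Label the added atoms by $(i,\pm)$ and the others by their grid points. Take a weak limit of the joint laws of $U$ and the label along a subsequence. We claim that, in the limit, the label is $(i,\pm)$ exactly when $U\in E_i^\pm$, almost surely.

Suppose this is known for all indices below $i$. Divide the remaining labels into three groups: $(i,-)$, $(i,+)$, and the rest. Their atoms, divided by $n^{d+1-i}$, converge to $-e_i$, $e_i$ and $0$ respectively. Monotonicity therefore orders the three groups by the value of $U_i$. Lemma A.1(iv) gives the claim for $i$.

Conditioning the limit on $U\in C$ gives a good coupling of $F_U(\cdot\mid C)$ and $p$. Translating and dilating $C$ onto the unit cube preserves this property. Now shrink $C$ to a Lebesgue point at which $f_U$ is positive. The rescaled conditional laws converge to the uniform law, and Lemma A.1(i) contradicts Step 1.

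*Step 3: smoothing.* By Lemma A.1(i) and tightness, the laws that have a good coupling with $F_U$ form a weakly closed set. Convolve the law of Step 2 with $N(0,\tau I_d)$. The result has a positive smooth density, is affiliated by (F1), and lies outside this closed set for small $\tau$. ∎

### B.3. Proof of Theorem 3.3

Appending independent uniform outcomes reduces (i) to $d=3$ and (ii) to $d=5$.

Put $c(s)=-\cos\pi s$, so that $c'>0$ on $(0,1)$ and $c''=-\pi^2c$. If $F$ is reflective, then $\partial_iF$ vanishes whenever $x_i$ is an integer, and $c'$ has simple zeros at the integers. Hence
$$
\frac{\partial_iF}{c'(x_i)}\qquad\text{and}\qquad\Delta_{ij}F:=\frac{\partial_{ij}F}{c'(x_i)c'(x_j)}\quad(i\ne j)
$$
are smooth on the closed cube, jointly with any parameters on which $F$ depends smoothly. This makes all the remainders below uniform up to the boundary.

**Part (i).** Take $\mathcal X=\{0,1,2\}$ and $A,B$ from (B.3). Choose $\theta^0$ so that all $m_k(\theta^0)$ are positive and $m_1(\theta^0)>1-\alpha$. For $u=(u_1,u_2)$, put
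$$
h_k(u)=\tfrac12\|u\|^2+\eta A_kc(u_1)+\eta B_kc(u_2)+\gamma_kc(u_1)c(u_2),
$$
and let $Q$ be the gradient of
$$
\varphi(u,u_3)=\max_k\{ku_3+\theta_k^0+\varepsilon h_k(u)\}.
$$
For small parameters, $\varphi$ is convex and each $\nabla h_k$ is a diffeomorphism of the unit square. Write $Y=(\varepsilon s,\varepsilon t,k)$. The density of $(s,t,k)$ is the reflective function
$$
f_k(s,t)=\frac{m_k(\theta^0+\varepsilon h(u))}{\det D^2h_k(u)},\qquad u=(\nabla h_k)^{-1}(s,t).
$$

When $\gamma=0$, $u_1$ depends only on $s$ and $u_2$ only on $t$. Since $m_k$ is affine,
$$
\Delta_{st}\log f_k=-\varepsilon^2\eta^2\,\frac{Dm_k[A]\,Dm_k[B]}{m_k(\theta^0)^2}\,\{1+O(\eta+\varepsilon)\}.
$$
This is $O(\varepsilon^2)$ for all $k$, and it is positive of exact order $\varepsilon^2$ for $k=1$.

When all parameters vanish, the derivative of $\log f_k$ in $\gamma_k$ is $2\pi^2c(s)c(t)$. The other $\gamma_j$ enter $f_k$ only through $\varepsilon\gamma_j$. Introducing $\gamma$ therefore adds
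$$
\gamma_k\{2\pi^2+O(\eta+\varepsilon+\|\gamma\|)\}+O(\varepsilon\|\gamma\|)
$$
to $\Delta_{st}\log f_k$. Fix a small $\eta$, and take $\gamma_0=\gamma_2=\varepsilon^{3/2}$ and $\gamma_1=-\varepsilon^3$. Then $\Delta_{st}\log f_k>0$ for all $k$ when $\varepsilon$ is small. In addition,
$$
\frac{\partial_s(\log f_{k+1}-\log f_k)}{c'(s)}=\eta\pi^2(A_{k+1}-A_k)+O(\eta^2+\varepsilon)>0,
$$
and likewise for $t$. By (F1), $Y$ is affiliated.

On the open set of ranks where $k=1$ is the unique maximizer,
$$
\partial Q_2/\partial u_1=\varepsilon\gamma_1c'(u_1)c'(u_2)<0 .
$$
The probability of this set tends to $m_1(\theta^0)>1-\alpha$.

**Part (ii).** *Step 1: a smooth example in dimension three.* Translate and dilate a law $p$ from Theorem 3.1(ii) so that its grid lies in $(0,1)^3$. Let $k_\tau(x,\cdot)$ be the probability density on $[0,1]$ proportional to $\exp\{-(c(x)-c(\cdot))^2/\tau\}$. Put
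$$
f^0(\xi)\ \propto\ \exp\Big(\tau\sum_{i<j}c(\xi_i)c(\xi_j)\Big)\sum_xp(x)\prod_ik_\tau(x_i,\xi_i).
$$
This density is positive and reflective, and $\Delta_{ij}\log f^0\ge\tau$ by (F1). It converges weakly to $p$ as $\tau\downarrow0$. By Lemma A.1(i), we can fix $\tau$ so that its outcomes are not complements.

Let $\psi^0$ be its rank potential, and put $H=D^2\psi^0$ and $S=f^0H^{-1}$. By Lemma A.2, $\psi^0-\|\xi\|^2/2$ is reflective. After relabelling, $S_{12}\le-\kappa<0$ on some box inside the cube.

*Step 2: two increasing functions.* We find reflective functions $A,B$ such that $\partial_iA/c'(\xi_i)$ and $\partial_iB/c'(\xi_i)$ are positive on the closed cube, and
$$
\mathcal E:=\int\nabla A^\top S\,\nabla B\,d\xi<0 .
$$
Take a smaller box inside the one from Step 1. Let $a_i$ and $b_i$ be smooth nondecreasing functions that rise from $0$ to $1$ within the left and right halves, respectively, of its $i$th side. Put
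$$
A=\prod_ia_i(\xi_i),\qquad B=-\prod_i\{1-b_i(\xi_i)\}.
$$
Then $\partial_iA\,\partial_iB=0$. For $\{i,j,k\}=\{1,2,3\}$,
$$
\partial_iA\,\partial_jB=a_i'\,b_j'\,a_k(1-b_k).
$$
This function is nonnegative, is supported in the box, and has integral $l_k=\int a_k(1-b_k)>0$. Hence $\mathcal E\le-2\kappa l_3+C(l_1+l_2)$, where $C$ depends only on $S$. Shortening the first two sides makes this negative. Adding a small multiple of $\sum_ic(\xi_i)$ to both $A$ and $B$ completes the step.

*Step 3: two more outcomes.* For $(s,t,\xi)\in[0,1]^5$, put
$$
\chi=\tfrac12(s^2+t^2)-\eta c(s)A(\xi)-\eta c(t)B(\xi)-\gamma c(s)c(t),\qquad
\psi(\varepsilon s,\varepsilon t,\xi)=\psi^0(\xi)+\varepsilon\chi .
$$
For small parameters, $\psi$ has a positive definite Hessian. Each component of $\nabla\psi$ equals $0$ and $1$ on the two corresponding faces and increases between them. So $\nabla\psi$ maps into the unit cube, and it is onto by the Poincaré–Miranda theorem. It is therefore the rank function of a law satisfying (S).

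Let $P$ be the Hessian of $\chi$ in $(s,t)$. Let $R$ be the $2\times3$ matrix with rows $-\eta c'(s)\nabla A^\top$ and $-\eta c'(t)\nabla B^\top$. The density $f$ of $(s,t,\xi)$ is reflective, and
$$
\log f=\log\det P+\log\det\big(H+\varepsilon D_\xi^2\chi-\varepsilon R^\top P^{-1}R\big).
$$
At $\varepsilon=\gamma=0$, the matrix $P$ is diagonal with entries $P_1=1+\eta\pi^2c(s)A$ and $P_2=1+\eta\pi^2c(t)B$, and $f=P_1P_2f^0$. There,
$$
\Delta_{s\xi_i}\log f=\frac{\eta\pi^2\,\partial_iA}{P_1^2\,c'(\xi_i)}>0,\qquad
\Delta_{\xi_i\xi_j}\log f\ge\tau-O(\eta),
$$
and similarly $\Delta_{t\xi_i}\log f>0$. Fix $\eta$ small. These quantities remain positive for small $\varepsilon$ and $\gamma$.

At $\varepsilon=\gamma=0$, both $\log f$ and its derivative in $\varepsilon$ are sums of a function of $(s,\xi)$ and a function of $(t,\xi)$. The derivative in $\gamma$ is $\pi^2c(s)c(t)(P_1^{-1}+P_2^{-1})$. Consequently
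$$
\Delta_{st}\log f=\gamma\pi^2(P_1^{-2}+P_2^{-2})+O(\varepsilon^2+\gamma^2).
$$
With $\gamma=\varepsilon^{3/2}$ and $\varepsilon$ small, the law is affiliated by (F1).

The upper left $2\times2$ block of $DQ=(D^2\psi)^{-1}$ is
$$
\varepsilon\big\{P-\varepsilon R(H+\varepsilon D^2_\xi\chi)^{-1}R^\top\big\}^{-1}.
$$
Its off-diagonal entry is
$$
\frac{\partial Q_2}{\partial u_1}=\varepsilon^2\eta^2\,\frac{c'(s)c'(t)\,\nabla A^\top H^{-1}\nabla B}{P_1P_2}+o(\varepsilon^2),
$$
uniformly on the cube. Integrate against $f=P_1P_2f^0+o(1)$ and use $\int_0^1c'=2$. This gives
$$
\mathrm E\,\frac{\partial Q_2}{\partial u_1}(U)=4\varepsilon^2\eta^2\,\mathcal E+o(\varepsilon^2),
$$
which is negative for small $\varepsilon$. ∎

### B.4. Proof of Corollary 4.1

A law with a positive continuous density is affiliated if and only if the density is log-supermodular. One direction is (F1), and the other follows by shrinking the grid cells. By (F1), this is equivalent to affiliation of every bivariate conditional law. Theorem 2.1(ii) now gives the result. ∎
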